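# The Price of Delay in Barzilai-Borwein Descent Methods for Multiobjective Optimization with Variable Trade-off Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Barzilai-Borwein descent method with variable metrics (BBDMO_VM) takes its scaling parameters and its trade-off metric from the previous iteration. We determine what this delay costs in the worst case. Without it, a strongly convex quadratic problem is solved in one step. With it, the known guarantee is $O(\kappa^3)$ iterations per digit of accuracy, where $\kappa$ bounds the condition numbers of the $m$ objectives relative to the metric. For $m\ge3$ we prove that the true order is $\Theta(\kappa^2)$ for a fixed metric and $\Theta(\min\{m,\kappa\}\kappa^2)$ for arbitrary variable metrics. For the trade-off of Hessian matrices, the two delays partly cancel in consecutive iterations, and $O(m\kappa^{3/2})$ iterations per digit suffice on quadratic problems. The exponent $3/2$ is sharp. All lower bounds are exact orbits on quadratics that differ only by a permutation of the variables, and they hold for all Armijo parameters.

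**Keywords** Multiobjective optimization · Barzilai-Borwein method · Trade-off metric · Worst-case complexity

## 1 Introduction

We study descent methods for the problem
$$\min_{x\in\mathbb R^n}F(x),\tag{MOP}$$
where the components $F_1,\dots,F_m$ of $F$ are smooth and strongly convex. Such a method obtains a direction from a small subproblem and then searches along it for a point that improves every objective. Its speed depends on the conditioning of each objective and on how the objectives are scaled against one another.

### 1.1 First-order methods

The steepest descent method (SDMO) of Fliege and Svaiter [10] needs $O(\max_iL_i/\min_i\mu_i)$ iterations per digit [11], where $L_i$ and $\mu_i$ are the smoothness and strong convexity constants of $F_i$. To remove the dependence on relative scale, Chen, Tang and Yang [4] divided each gradient by its own Barzilai-Borwein quotient [2]. The resulting method is called BBDMO.

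Put $\kappa=\max_iL_i/\mu_i$. If the quotients are corrected by backtracking, with a new subproblem for each trial, then $O(\kappa)$ iterations per digit suffice [5]. For the cheaper Armijo search, [7, Theorem 5.1] gives a one-step contraction by $1-\Omega(\kappa^{-2})$. However, the merit function in that estimate changes with the quotients, so the estimate cannot simply be iterated. For a single quadratic without line search, the worst asymptotic factor of the Barzilai-Borwein method is $(\kappa-1)/(\kappa+1)$ [18]. We know of no corresponding sharp result for several objectives.

### 1.2 Second-order methods

Newton's method [9] keeps one Hessian per objective, which makes its subproblem expensive. The methods of [1, 3] use a common matrix instead. Chen, Tang and Yang [6] combined a common metric $B_k$ with Barzilai-Borwein scalings and obtained BBDMO_VM. When $L_i$ and $\mu_i$ are valid relative to every $B_k$, their Theorem 5.3 gives $O(\kappa^3)$ iterations per digit. Chen and Yang [8] later proved superlinear convergence of a composite version, assuming unit stepsizes and a Dennis-Moré condition.

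The metric recommended in [6] is the combination of the Hessians weighted by the current dual solution. That solution depends on the metric, so the previous one is used. The scalings are also delayed, since they measure curvature along the previous step. This raises our question: *how many iterations do these two delays cost, and do their costs add up?*

Our answer has three parts.

- **Fixed metric.** The worst case is $\Theta(\kappa^2)$ iterations per digit for every $m\ge3$. It occurs for three quadratics in $\mathbb R^3$ with identical spectra, on which SDMO needs only $O(\kappa)$.
- **Arbitrary variable metrics.** The worst case is $\Theta(\min\{m,\kappa\}\kappa^2)$ for $m\ge3$. Thus the cubic bound of [6] is attained exactly when $m=\Omega(\kappa)$.
- **Trade-off metric.** On quadratics, $O(m\kappa^{3/2})$ iterations per digit suffice, and this is attained with $m$ of order $\log\kappa$. For fixed $m$ the exponent is $3/2-\Theta(1/m)$. The upper bound extends to objectives whose Hessians vary by a bounded factor.

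Section 2 fixes notation and introduces a merit function, and Section 3 recalls the method. Sections 4 and 5 contain the upper bounds for general and trade-off metrics. Section 6 constructs the worst-case problems, and Section 7 lists what remains open.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$, $\Delta_m$ for the unit simplex, and $\|z\|_B^2=\langle z,Bz\rangle$. The symbol $\preceq$ denotes the componentwise order for vectors and the semidefinite order for matrices. For $w\in\Delta_m$ and numbers, matrices or functions $a_1,\dots,a_m$, we put $a_w=\sum_iw_ia_i$.

Unless stated otherwise, the constants in $O,\Omega,\Theta$ and $\asymp$ depend only on the line search parameters $\sigma,\gamma$. For positive definite matrices, $U\asymp V$ means that each is bounded by a constant multiple of the other.

**Definition 2.1.** A point $x^*$ is a *Pareto solution* if $F(x)\preceq F(x^*)$ implies $F(x)=F(x^*)$.

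For strongly convex objectives this holds exactly when $\nabla F_w(x^*)=0$ for some $w\in\Delta_m$ (by [9, Theorem 3.1] and Gordan's alternative).

**Definition 2.2.** A function $f$ is *$L$-smooth and $\mu$-strongly convex relative to* $\|\cdot\|_B$ if, for all $x,z$,
$$\tfrac\mu2\|z\|_B^2\le f(x+z)-f(x)-\langle\nabla f(x),z\rangle\le\tfrac L2\|z\|_B^2.$$

**Definition 2.3.** The *cost* of a sequence $x^k\to x^*$ is $T=1/\ln(1/r)$, where $r=\limsup_k\|x^k-x^*\|^{1/k}$.

Up to the factor $\ln10$, $T$ is the number of iterations per digit. For a positive vector $\delta$ we use the merit functions
$$u^\delta(x)=\max_y\min_{i\in[m]}\frac{F_i(x)-F_i(y)}{\delta_i},\qquad v^\delta(x)=\max_{y:\,F(y)\preceq F(x)}\Big(\prod_{i\in[m]}\frac{F_i(x)-F_i(y)}{\delta_i}\Big)^{1/m}.$$
Clearly $0\le u^\delta\le v^\delta$. The first function comes from [17], with the scaling of [5]. The second is built from Nash's bargaining product [13], which was used in [14] to choose directions. Its advantage here is that $\delta$ enters only as a constant factor.

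**Lemma 2.1.** *Let each $F_i$ be $1$-strongly convex relative to $\|\cdot\|_{A_i}$.*

(i) *If $F(y)\preceq F(x)$, then $\min_i\|x-y\|^2_{A_i}/\delta_i\le8u^\delta(x)$.*

(ii) *If $F(x^{k+1})\preceq F(x^k)$ and $u^\delta(x^k)\le Ce^{-k/T_0}$ for all $k$, then $x^k$ converges to a Pareto solution and $T\le2T_0$.*

*Proof.* Strong convexity gives $F_i(x)-F_i(\frac{x+y}2)\ge\frac18\|x-y\|_{A_i}^2$, which proves (i). In (ii), part (i) shows that the nested compact sets $\{y:F(y)\preceq F(x^k)\}$ have diameters at most $C'e^{-k/(2T_0)}$. Their intersection is a single point, which is the limit and is a Pareto solution. ∎

**Lemma 2.2.** *Let $F(y)\preceq F(x')\preceq F(x)$, $w\in\Delta_m$ and $\pi\in[0,1]$. If $F_w(x)-F_w(x')\ge\pi\,(F_w(x)-F_w(y))$, then*
$$\prod_i\big(F_i(x')-F_i(y)\big)\le(1-\pi)\prod_i\big(F_i(x)-F_i(y)\big).$$

*Proof.* Some $i$ satisfies $F_i(x)-F_i(x')\ge\pi(F_i(x)-F_i(y))$, and none of the other factors increases. ∎

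## 3 Barzilai-Borwein descent methods for MOPs

### 3.1 The method with variable metrics

**Algorithm 1** (BBDMO_VM [6]). Choose $x^{-1}\ne x^0$ and $\sigma,\gamma\in(0,1)$. For $k=0,1,\dots$, perform the following steps.

1. Choose a positive definite $B_k$. With $s^{k-1}=x^k-x^{k-1}$, set
$$\alpha_i^k=\frac{\langle s^{k-1},\nabla F_i(x^k)-\nabla F_i(x^{k-1})\rangle}{\|s^{k-1}\|_{B_k}^2},\qquad i\in[m].$$
2. Compute
$$d^k=\arg\min_d\ \max_{i\in[m]}\frac{\langle\nabla F_i(x^k),d\rangle}{\alpha_i^k}+\frac12\|d\|_{B_k}^2,$$
and stop if $d^k=0$.
3. Let $t_k$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ with $F_i(x^k+td^k)-F_i(x^k)\le\sigma t\langle\nabla F_i(x^k),d^k\rangle$ for all $i$. Set $x^{k+1}=x^k+t_kd^k$.

In [6] the quotients are also truncated to a wide interval. As in the rate analysis there, we take the truncation to be inactive and assume that the algorithm does not stop. The choice $B_k=I$ gives BBDMO. Throughout,
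$$\tau=\min\{1,2\gamma(1-\sigma)\}.$$
The next two lemmas restate standard facts in the form we need.

**Lemma 3.1.** *A vector $d\neq0$ equals $d^k$ if and only if some $w\in\Delta_m$ satisfies both of the following conditions:*

(a) *$B_kd$ is a negative multiple of $\nabla F_w(x^k)$;*

(b) *$\langle\nabla F_i(x^k),d\rangle\le-\alpha_i^k\|d\|_{B_k}^2$ for all $i$, with equality when $w_i>0$.*

*In that case $\alpha_w^kB_kd=-\nabla F_w(x^k)$.*

*Proof.* Optimality means that $B_kd=-\sum_i\lambda_i\nabla F_i(x^k)/\alpha_i^k$ for some $\lambda\in\Delta_m$ supported on the indices attaining the maximum. Pairing with $d$ shows that this maximum is $-\|d\|^2_{B_k}$. Hence weights $w_i\propto\lambda_i/\alpha_i^k$ satisfy (a) and (b). Conversely, if $B_kd=-h\nabla F_w(x^k)$ and (b) holds, pairing with $d$ gives $h\alpha_w^k=1$. Then $\lambda_i=hw_i\alpha_i^k$ certifies optimality. ∎

We denote such a weight vector by $w^k$.

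**Lemma 3.2.** *Let each $F_i$ be $1$-smooth relative to $\|\cdot\|_{M_i}$. If $t_k<1$, then $t_k\ge\tau\alpha_j^k\|d^k\|_{B_k}^2/\|d^k\|_{M_j}^2$ for some $j$.*

*Proof.* Some $F_j$ rejects the stepsize $t_k/\gamma$. Smoothness and Lemma 3.1(b) then give
$$\frac{t_k}{2\gamma}\|d^k\|_{M_j}^2>-(1-\sigma)\langle\nabla F_j(x^k),d^k\rangle\ge(1-\sigma)\alpha_j^k\|d^k\|_{B_k}^2.\qquad∎$$

### 3.2 The trade-off metric and the delay

The *trade-off metric* of [6, Section 6.1] is
$$B_k=\nabla^2F_{w^{k-1}}(x^k),\tag{1}$$
with $w^{-1}\in\Delta_m$ arbitrary. We have normalized the weights. This does not affect the iterates, because multiplying $B_k$ by a positive number multiplies the whole subproblem by that number. Similarly, multiplying the objectives by positive constants leaves the iterates unchanged once $w^{-1}$ is rescaled accordingly.

As a benchmark, suppose that both the weights and the quotients came from the current direction.

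**Proposition 3.1.** *Let the $F_i$ be quadratics with positive definite Hessians $A_i$, and let $x$ not be a Pareto solution. There are $w$ and $\alpha$ such that the subproblem at $x$ with metric $A_w$ and scalings $\alpha$ has a solution $d$ with weight vector $w$ and $\alpha_i=\|d\|_{A_i}^2/\|d\|_{A_w}^2$ for all $i$. For any such pair, $x+d$ is a Pareto solution, and the unit stepsize is accepted if $\sigma\le\frac12$.*

*Proof.* Let $Q\subset(0,\infty)$ be a compact interval containing all ratios $\|z\|_{A_i}^2/\|z\|^2_{A_w}$. For $(w,\alpha)\in\Delta_m\times Q^m$, the solution $d$ is nonzero and depends continuously on $(w,\alpha)$. By Lemma 3.1, its weight vectors form a nonempty set cut out of $\Delta_m$ by linear equations with continuous coefficients. Map $(w,\alpha)$ to the product of this set with the point $(\|d\|_{A_i}^2/\|d\|_{A_w}^2)_i$. Kakutani's theorem gives a fixed point.

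At a fixed point $\alpha_w=1$, so $\nabla F_w(x+d)=\nabla F_w(x)+A_wd=0$. Moreover,
$$F_i(x+d)-F_i(x)=\langle\nabla F_i(x),d\rangle+\tfrac12\alpha_i\|d\|_{A_w}^2\le\tfrac12\langle\nabla F_i(x),d\rangle.\qquad∎$$

In this sense, on quadratics every iteration of rule (1) after the first is caused by the delay.

## 4 Convergence analysis

**Assumption 4.1.** For all $i$ and $k$, $F_i$ is $L_i^k$-smooth and $\mu_i^k$-strongly convex relative to $\|\cdot\|_{B_k}$, with $0<\mu_i^k\le L_i^k\le\kappa\mu_i^k$.

### 4.1 Variable metrics

**Theorem 4.1.** *Under Assumption 4.1, the iterates of Algorithm 1 converge to a Pareto solution and satisfy two estimates.*

(i) *For every $\delta$, $\;v^\delta(x^{k+1})\le(1-2\sigma\tau\kappa^{-2})^{1/m}\,v^\delta(x^k)$.*

(ii) *If $\mu_i^k=\mu_i$ does not depend on $k$, then $u^\mu(x^{k+1})\le(1-2\sigma\tau\kappa^{-3})\,u^\mu(x^k)$.*

*Hence $T=O(m\kappa^2)$, and $T=O(\min\{m,\kappa\}\kappa^2)$ in case (ii).*

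*Proof.* We drop the index $k$ from $\alpha,\mu,L,B,d,w$. Since $\mu_i\le\alpha_i\le L_i$, Lemma 3.2 gives $t_k\ge\tau/\kappa$. The line search and Lemma 3.1 yield
$$F_i(x^k)-F_i(x^{k+1})\ge\sigma t_k\alpha_i\|d\|_B^2.\tag{2}$$
For every $y$, strong convexity of $F_w$ gives
$$F_w(x^k)-F_w(y)\le\frac{\|\nabla F_w(x^k)\|_{B^{-1}}^2}{2\mu_w}=\frac{\alpha_w^2\|d\|_B^2}{2\mu_w}\le\frac\kappa2\alpha_w\|d\|_B^2.$$
Therefore
$$\frac{F_i(x^k)-F_i(x^{k+1})}{\alpha_i}\ge\frac{2\sigma\tau}{\kappa^2}\,\frac{F_w(x^k)-F_w(y)}{\alpha_w},\qquad i\in[m].\tag{3}$$

(i) Let $y$ attain $v^\delta(x^{k+1})$. Multiply (3) by $w_i\alpha_i$, sum over $i$, and apply Lemma 2.2 with $\pi=2\sigma\tau\kappa^{-2}<1$.

(ii) Let $y$ attain $u^\mu(x^k)$. Then $F_w(x^k)-F_w(y)\ge\mu_wu^\mu(x^k)\ge\alpha_wu^\mu(x^k)/\kappa$. By (3), every $F_i/\mu_i$ decreases by at least $2\sigma\tau\kappa^{-3}u^\mu(x^k)$, and hence so does $u^\mu$.

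Convergence and the bounds on $T$ follow from Lemma 2.1. ∎

**Remark 4.1.** Part (ii) is the cubic bound of [6], and (3) is essentially the one-step estimate of [7]. The new point is that the Nash product allows (3) to be iterated without losing another factor $\kappa$. Part (i) does not require uniform bounds on $B_k$.

### 4.2 Fixed metric

For a fixed metric the factor $m$ disappears. We add a function-value term to the usual distance estimate.

**Theorem 4.2.** *Let Assumption 4.1 hold with $B_k=B$ and $\mu_i^k=\mu_i$, and let $x^*$ be the limit of the iterates. Then*
$$\|x^k-x^*\|_B^2\le(8+1/\sigma)(1-\sigma\tau\kappa^{-2})^k\,u^\mu(x^0).$$
*In particular, $T=O(\kappa^2)$.*

*Proof.* Put $R_k=\|x^k-x^*\|_B^2$, $\psi_k=\min_i(F_i(x^k)-F_i(x^*))/\mu_i\ge0$ and $w=w^k$. Strong convexity gives $\langle\nabla F_w(x^k),x^k-x^*\rangle\ge\mu_w(\psi_k+R_k/2)$. We also have $Bs^k=-(t_k/\alpha^k_w)\nabla F_w(x^k)$ and $t_k\mu_w/\alpha_w^k\ge\tau\kappa^{-2}$. Hence
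$$R_{k+1}\le R_k-\tau\kappa^{-2}(R_k+2\psi_k)+\|s^k\|_B^2.$$
From (2), $\alpha_i^k\ge\mu_i$ and $t_k\le1$ we get $\psi_k-\psi_{k+1}\ge\sigma\|s^k\|_B^2$. Thus $V_k=R_k+\psi_k/\sigma$ satisfies $V_{k+1}\le(1-\sigma\tau\kappa^{-2})V_k$. Finally, $V_0\le(8+1/\sigma)u^\mu(x^0)$ by Lemma 2.1(i). ∎

## 5 Trade-off of Hessian matrices

### 5.1 Mismatch between the Hessians

**Assumption 5.1.** The $F_i$ are twice continuously differentiable, and there are positive definite $A_i$ and $\chi\ge1$ with $A_i\preceq\nabla^2F_i(x)\preceq\chi A_i$ for all $x$.

Quadratic problems have $\chi=1$. Define the *mismatch*
$$\kappa=\max_{i,j}\rho_{ij}\rho_{ji},\qquad\text{where }\ \rho_{ij}=\max_{z\ne0}\frac{\|z\|_{A_i}^2}{\|z\|_{A_j}^2}.\tag{4}$$
For $J,J'$ in $\mathcal A=\operatorname{conv}\{A_1,\dots,A_m\}$ and all vectors $p,q$,
$$\|p\|_J^2\|q\|_{J'}^2\le\kappa\,\|p\|_{J'}^2\|q\|_J^2.\tag{5}$$
Indeed, (5) holds for $J,J'\in\{A_i\}$, and both sides are bilinear in $(J,J')$. For quadratics, (4) is therefore the smallest $\kappa$ for which Assumption 4.1 holds with every trade-off metric, so the two uses of the symbol agree.

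Let $\delta$ be a positive vector and $\rho$ a number such that
$$A_i/\delta_i\preceq\rho\,A_j/\delta_j\qquad\text{for all }i,j.\tag{6}$$

**Lemma 5.1.** *Condition (6) can be satisfied with $\rho=\kappa^{1-1/m}$.*

*Proof.* Take $\delta_i=(\prod_l\rho_{il})^{1/m}$. We have $\rho_{jl}/\rho_{il}\le\rho_{ji}$ for all $l$, and this quotient equals $1/\rho_{ij}$ for $l=j$. Hence $(\rho_{ij}\delta_j/\delta_i)^m\le(\rho_{ij}\rho_{ji})^{m-1}\le\kappa^{m-1}$. ∎

### 5.2 Linear convergence

**Theorem 5.1.** *Suppose that Assumption 5.1 and (6) hold, and put $\Gamma=\min\{\rho^2,\kappa\sqrt\rho\}$. For every even $K$, Algorithm 1 with the metric (1) satisfies*
$$u^\delta(x^K)\le\max\Big\{\exp\Big(-\frac{\sigma^2\tau K}{8\chi^3m\Gamma}\Big),\ 4\chi\rho^22^{-K}\Big\}\,v^\delta(x^0).$$
*Consequently $T=O(\chi^3m\Gamma)$, and in particular*
$$T=O\big(\chi^3m\,\kappa^{3/2-1/(2m)}\big).$$

*Proof.* After rescaling the objectives we may take $\delta=(1,\dots,1)$ and omit it. Then $J\preceq\rho J'$ for all $J,J'\in\mathcal A$. Write $\|\cdot\|_k$ for the norm of $A_{w^k}$, and put
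$$g^k=\nabla F_{w^k}(x^k),\qquad h_k=t_k/\alpha_{w^k}^k.$$
Then $s^k=-h_kB_k^{-1}g^k$ and $A_{w^{k-1}}\preceq B_k\preceq\chi A_{w^{k-1}}$.

*Step 1: two consecutive stepsizes.* We claim that, for some $J\in\mathcal A$ depending on $k$,
$$h_k\ge\frac{\tau}{\chi^2}\eta_k,\qquad\text{where }\ \eta_k=\frac{\|s^{k-1}\|_J^2}{\|s^{k-1}\|_k^2}\cdot\frac{\|s^k\|_{k-1}^2}{\|s^k\|_J^2}.\tag{7}$$
Indeed, $\|s^{k-1}\|^2_{A_i}\le\alpha_i^k\|s^{k-1}\|_{B_k}^2\le\chi\|s^{k-1}\|_{A_i}^2$ for all $i$. If $t_k=1$, this gives (7) with $J=A_{w^{k-1}}$. If $t_k<1$, Lemma 3.2 with $M_i=\chi A_i$ gives (7) with $J=A_j$.

Each factor of $\eta_k$ is at least $1/\rho$, so $\eta_k\ge\rho^{-2}$. We can also eliminate $J$ by (5), taking first $J'=A_{w^k}$ and then $J'=A_{w^{k-1}}$:
$$\eta_k\ge\frac1\kappa\frac{\|s^k\|_{k-1}^2}{\|s^k\|_k^2},\qquad\eta_k\ge\frac1\kappa\frac{\|s^{k-1}\|_{k-1}^2}{\|s^{k-1}\|_k^2}.$$
Multiply the first inequality at index $k$ by the second at index $k+1$. The factor $\|s^k\|_k^2$ cancels, and
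$$\eta_k\eta_{k+1}\ge\frac1{\kappa^2}\frac{\|s^k\|_{k-1}^2}{\|s^k\|_{k+1}^2}\ge\frac1{\kappa^2\rho}.$$
Altogether,
$$\eta_k\eta_{k+1}\ge\Gamma^{-2}.\tag{8}$$

*Step 2: relative progress.* Assume $K\ge2$ and $u(x^K)>0$, and let $y$ attain $u(x^K)$. Put $z^k=x^k-y$ and, for $k<K$,
$$\phi_k=F_{w^k}(x^k)-F_{w^k}(y)>0,\qquad\pi_k=\frac{F_{w^k}(x^k)-F_{w^k}(x^{k+1})}{\phi_k}\in(0,1).$$
The line search gives
$$\pi_k\phi_k\ge-\sigma\langle g^k,s^k\rangle=\sigma h_k\|g^k\|_{B_k^{-1}}^2.\tag{9}$$
By strong convexity, descent and (9),
$$\langle g^k,z^k\rangle\ge\phi_k+\tfrac12\|z^k\|_k^2,\qquad\|s^k\|_k^2\le-2\langle g^k,s^k\rangle\le2\phi_k/\sigma.$$
Hence $\|z^{k+1}\|_k^2\le2\|z^k\|_k^2+2\|s^k\|_k^2\le\frac4\sigma\langle g^k,z^k\rangle$. The Cauchy-Schwarz inequality now gives
$$\|g^k\|_{B_k^{-1}}^2\ge\frac{\langle g^k,z^k\rangle^2}{\chi\|z^k\|_{k-1}^2}\ge\frac{\sigma\phi_k}{4\chi}\frac{\|z^{k+1}\|_k^2}{\|z^k\|_{k-1}^2}.$$
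Insert this and (7) into (9), and multiply over $k$. The last quotient telescopes, and (8) yields
$$\prod_{k<K}\pi_k\ge\Big(\frac{\sigma^2\tau}{4\chi^3\Gamma}\Big)^K\frac{\|z^K\|_{K-1}^2}{\|z^0\|_{-1}^2}.\tag{10}$$

*Step 3: conclusion.* Suppose first that the last quotient in (10) is at least $2^{-K}$. The arithmetic-geometric mean inequality gives $\sum_k\pi_k\ge\sigma^2\tau K/(8\chi^3\Gamma)$. By Lemma 2.2,
$$u(x^K)\le\Big(\prod_i(F_i(x^K)-F_i(y))\Big)^{1/m}\le\exp\Big(-\frac1m\sum_k\pi_k\Big)v(x^0),$$
which is the first bound.

Suppose now that the quotient is smaller than $2^{-K}$. Optimality of $y$ gives $\lambda\in\Delta_m$ with $\nabla F_\lambda(y)=0$. Using Lemma 2.1(i),
$$u(x^K)\le F_\lambda(x^K)-F_\lambda(y)\le\frac{\chi\rho}2\|z^K\|_{K-1}^2\le\frac{\chi\rho^2}{2}\,2^{-K}\min_i\|z^0\|_{A_i}^2\le4\chi\rho^22^{-K}u(x^0).$$
This is the second bound. Since $u(x^k)$ is nonincreasing, the estimates for $T$ follow from Lemmas 2.1 and 5.1. ∎

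**Remark 5.1.** Consider a quadratic problem whose objectives have condition numbers at most $\kappa_B$ relative to some fixed metric $B$. Then (6) holds with $\rho=\kappa_B$, so $T=O(m\kappa_B^2)$. Up to the factor $m$, rule (1) thus has the guarantee of the best fixed metric without having to find it. For two quadratic objectives, Lemma 5.1 gives $T=O(\kappa)$.

## 6 Worst-case problems

We prescribe a cyclic trajectory first and then fit the objectives to it. This is a classical way to build counterexamples; see [15] and, in vector optimization, [12]. Here the objectives are required to be quadratic.

### 6.1 Cyclic quadratic problems

In this section $n=m$, and coordinates and objectives are indexed by $0,\dots,m-1$ modulo $m$. Let $e_j$ be the unit vectors, $\mathbf 1=\sum_je_j$, and $Pe_j=e_{j+1}$. Given a positive definite $H$, put
$$F_i(x)=\tfrac12\langle x,H_ix\rangle,\qquad H_i=P^iHP^{-i}.$$
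For $X>1$ let $r=(1-1/X)^{1/m}$ and $\xi=(1,r,\dots,r^{m-1})$. All entries of $\xi$ lie in $[1-1/X,1]$. Our trajectory is
$$x^k=Xr^kP^k\xi,\qquad k\ge-1.\tag{11}$$
Since $rP\xi-\xi=-e_0/X$, its steps are $s^k=-r^ke_k$. Moreover $\|x^k\|=r^k\|x^0\|$ for every $k$, and
$$T=\frac{m}{\ln(X/(X-1))}\ge m(X-1).\tag{12}$$
Define the curvatures and slopes
$$c_j=\langle e_j,He_j\rangle,\qquad p_j=X\langle e_j,HP^j\xi\rangle.$$

**Lemma 6.1.** *Let $B$ be positive definite, $\beta=\|e_0\|_B^2/\|e_{-1}\|_B^2$, $w\in\Delta_m$ and $t\in\{\gamma,\gamma^2,\dots\}$. Suppose that*

(C1) *$tp_j\ge\beta c_{j-1}$ for all $j$, with equality when $w_{-j}>0$;*

(C2) *$Be_0$ is a positive multiple of $\sum_iw_iH_i\xi$;*

(C3) *$1\le2(1-\sigma)\min_jp_j/c_j<1/\gamma$.*

*Then Algorithm 1, started from $x^{-1},x^0$ with $B_k=P^kBP^{-k}$, generates (11), with $t_k=t$ and weight vectors $P^kw$.*

*Proof.* At $k=0$ we have
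$$\alpha_i^0=c_{-i-1}/\|e_{-1}\|_B^2,\qquad\langle\nabla F_i(x^0),e_0\rangle=p_{-i},\qquad\|e_0\|_{H_i}^2=c_{-i}.$$
So (C1) and (C2) are the conditions of Lemma 3.1 for $d=-e_0/t$. A stepsize $t'$ is accepted exactly when $t'/t\le2(1-\sigma)p_j/c_j$ for all $j$. By (C3), $t_0=t$, and hence $s^0=-e_0$.

Finally, $F_{i+1}(rPx)=r^2F_i(x)$ and $\|rPz\|_{B_{k+1}}^2=r^2\|z\|_{B_k}^2$. Each iteration is therefore the image of the preceding one under $rP$. ∎

To obtain constants independent of $m$, we use the matrices
$$\Pi=I-\mathbf 1\mathbf 1^\top/m,\qquad E=\Pi+\mathbf 1\mathbf 1^\top/m^2.$$
Both commute with $P$. If $\bar z$ is the mean of the entries of $z$, then $\|z\|_E^2=\|\Pi z\|^2+\bar z^2$. Consequently,
$$\|z\|_\infty\le\sqrt2\|z\|_E,\qquad\|z\|_E\le\|z\|,\qquad\|\mathbf 1\|_E=1.\tag{13}$$
Here and below, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the usual $\ell_1$ and $\ell_\infty$ norms. The next lemma uses the multi-secant DFP formula [16].

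**Lemma 6.2.** *Let $U,Y$ have at most two columns, those of $U$ with $E$-norm $O(1)$ and those of $Y$ with $\ell_1$-norm $O(1)$. Suppose that $G=U^\top Y$ is symmetric, $G\asymp I$, and $\nu\asymp1$. Then*
$$W=YG^{-1}Y^\top+\nu(I-UG^{-1}Y^\top)^\top E\,(I-UG^{-1}Y^\top)$$
*satisfies $WU=Y$ and $W\asymp E$.*

*Proof.* The identity $WU=Y$ follows from $Y^\top U=G$. With $a=G^{-1}Y^\top z$ we have $\|z\|_W^2=\|a\|_G^2+\nu\|z-Ua\|_E^2$. By (13), $\|a\|=O(\|z\|_E)$, which gives the upper bound. The lower bound follows from $\|z\|_E\le\|z-Ua\|_E+O(\|a\|)$. ∎

Below we write $\theta=2(1-\sigma)\sqrt\gamma$. Condition (C3) holds whenever $\theta\min_jp_j/c_j$ is close enough to $1$.

### 6.2 Fixed and variable metrics

**Theorem 6.1.** *Let $\sigma,\gamma\in(0,1)$ and $m\ge3$, and let $\kappa$ exceed a threshold depending only on $\sigma,\gamma$.*

(i) *There are $m$ quadratics on $\mathbb R^3$, with identical spectra and condition number at most $\kappa$, and starting points for which BBDMO has $T=\Omega(\kappa^2)$.*

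(ii) *There are $m$ quadratics, starting points, and a periodic sequence of metrics for which $T=\Omega(\min\{m,\kappa\}\kappa^2)$. Assumption 4.1 holds with constants independent of $i$ and $k$.*

*Proof.* *The Hessians.* Put $q=e_1+e_2$ and $Z=\Pi+\frac12qq^\top$. Then $Z\mathbf 1=q$, and the identity $2\bar z=\langle q,z\rangle-\langle q,\Pi z\rangle$ shows that $Z\asymp E$. For a small power $t$ of $\gamma$, set
$$\varepsilon=\frac{t}{\theta\|e_{-1}\|_Z^2}\asymp t,\qquad X=\frac1{t\varepsilon},\qquad\hat H=Z+\frac1\varepsilon(e_0-e_1)(e_0-e_1)^\top.$$
We work in the regime where $m\varepsilon$ is small, and $o(1)$ refers to $m\varepsilon\to0$.

Let $\hat c_j$ be the diagonal entries of $\hat H$, and put $f_j=\varepsilon\hat c_{j-1}-\langle e_j,\hat HP^j\xi\rangle$. We have $\varepsilon\hat c_{j-1}=q_j+O(\varepsilon)$ and $\hat H\mathbf 1=q$. The absolute values of the entries of $\hat H$ sum to $O(m+1/\varepsilon)$, and $\|\xi-\mathbf 1\|_\infty=O(\varepsilon^2)$. Hence $\|f\|_1=O(m\varepsilon)$. Define
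$$\omega=(I-\varepsilon P)^{-1}f,\qquad H=\hat H+\operatorname{diag}(\omega).$$
Then $\|\omega\|_1=o(1)$. Since $(P^j\xi)_j=1$, the equation $\omega_j-\varepsilon\omega_{j-1}=f_j$ says exactly that
$$tp_j=c_{j-1}\qquad\text{for all }j.\tag{14}$$
By (13), $\Omega(1)E\preceq H_i\preceq O(1/\varepsilon)E$. The same estimates give
$$\|H_i\xi-e_{i+1}-e_{i+2}\|_1=o(1).\tag{15}$$

The curvatures $c_0,c_1$ equal $(1+o(1))/\varepsilon$, and the others equal $\|e_j\|_Z^2+o(1)\asymp1$. So the minimum of $p_j/c_j=c_{j-1}/(tc_j)$ is attained at $j=0$ and equals $(1+o(1))/\theta$. This proves (C3). By (14), condition (C1) holds for every $w$ provided that $\beta=1$. It remains to find a metric with $\beta=1$ that satisfies (C2).

(i) Take $m=3$ and $B=I+2\cdot\mathbf 1\mathbf 1^\top$. It commutes with $P$, so $B_k=B$ and $\beta=1$. Furthermore,
$$Be_0=\tfrac12(e_1+e_2)+\tfrac32(e_2+e_0)+\tfrac32(e_0+e_1).$$
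The three vectors in parentheses are linearly independent and the coefficients are positive. Hence (15) gives (C2) for small $\varepsilon$. The substitution $x\mapsto B^{1/2}x$ turns the method into BBDMO. It commutes with $P$, so the spectra remain identical.

(ii) Apply Lemma 6.2 with $U=e_0$ and $Y=b:=H_{-1}\xi$, and call the result $B$. By (15), $b_0=1+o(1)$ and $b_{-1}=o(1)$. We have
$$\|e_0\|_B^2=b_0,\qquad\|e_{-1}\|_B^2=b_{-1}^2/b_0+\nu\|e_{-1}-(b_{-1}/b_0)e_0\|_E^2,$$
so some $\nu\asymp1$ gives $\beta=1$. Since $Be_0=b$, condition (C2) holds with $w=e_{-1}$. Also $B_k\asymp E$ for all $k$.

In both cases the relative condition numbers are $O(1/\varepsilon)$. We can therefore choose $\varepsilon\asymp1/\kappa$ so that they are at most $\kappa$, and (12) gives $T=\Omega(m\kappa^2)$. This covers $m=3$ in (i), and $3\le m\le c\kappa$ in (ii) for a constant $c>0$. For larger $m$ we repeat objectives, which does not change the iterates. ∎

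**Remark 6.1.** In (i), one objective at each iteration is flat along the previous step and steep along the next. Its small quotient forces $t_k\asymp1/\kappa$. The other two objectives have large quotients, which shorten the direction by a second factor $\kappa$. SDMO has $T=O(\kappa)$ on the same problem, and so does the backtracking variant of [5].

### 6.3 Trade-off metrics

Under rule (1) the metric is no longer ours to choose. Condition (C2) must now be built into the Hessians.

**Theorem 6.2.** *Let $\sigma,\gamma\in(0,1)$, let $N\ge3$ be odd, and let $\Lambda\ge2$. Suppose that $\Lambda^N$ exceeds a threshold depending only on $\sigma,\gamma$. Then there are $m=2N$ quadratics with mismatch $\kappa\asymp\Lambda^N$, satisfying (6) with $\rho\asymp\Lambda^{N-1}$, and initial data for which Algorithm 1 with the metric (1) has*
$$T\asymp m\kappa\sqrt\rho\asymp m\,\kappa^{3/2-1/m}.$$
*In particular, $\Lambda=2$ gives $T\asymp m\kappa^{3/2}$ with $m\asymp\log\kappa$.*

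*Proof.* *Step 1: the large curvatures.* Let $a_j\in\{0,\dots,N-1\}$ solve $2a_j\equiv j-1\pmod N$, and put $C_j=\Lambda^{a_j}$. Thus
$$C_1=1,\qquad C_0=\Lambda^{(N-1)/2},\qquad C_2=\Lambda C_0,\qquad C_{-1}=C_0^2=\max_jC_j,$$
and $\sum_{j=0}^{m-1}C_j\le4C_{-1}$. Define
$$S=\sum_{j=0}^{N-1}(C_j-1)(e_j-e_{j+N})(e_j-e_{j+N})^\top.$$
Then $S\mathbf 1=0$ and $Se_1=0$.

Let $X$ range over $[\gamma^2X_0,X_0]$, where $X_0=C_2C_{-1}=\Lambda^{(3N-1)/2}$. In this proof $o(1)$ refers to $\Lambda^N\to\infty$, uniformly in $N$, $\Lambda$ and $X$. Since $m\le2\log_2\Lambda^N$ and $C_0\ge\Lambda^{N/3}$, we have $m=o(C_0)$.

*Step 2: the Hessian.* Define $b\in\mathbb R^m$ by
$$b_0=1,\qquad b_1=\frac12,\qquad b_2=\frac{C_2}{\theta X}=o(1),\qquad b_j=\frac{2C_{j-1}}{C_{-1}}+\frac1m\quad(3\le j<m).$$
Its sum $\Sigma$ lies in $[\frac32,11]$. Put
$$\zeta=\frac1{2\langle\xi,Pb\rangle}=\frac{1+o(1)}{2\Sigma},\qquad U=[\,\xi,\ e_1\,],\qquad Y=[\,b-S\xi,\ \zeta Pb\,].$$
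We have $\|S\xi\|_1=\|S(\xi-\mathbf 1)\|_1=O(C_{-1}/X)=o(1)$ and $\|\xi\|_E=O(1)$. Both off-diagonal entries of $U^\top Y$ equal $\frac12$ exactly, and
$$U^\top Y=\begin{pmatrix}\Sigma&1/2\\1/2&1/(2\Sigma)\end{pmatrix}+o(1).$$
The displayed matrix has bounded positive entries and determinant $\frac14$. So Lemma 6.2 with $\nu=1$ gives $W\asymp E$ with $WU=Y$.

Set $H=S+W$. Then
$$H\xi=b,\qquad He_1=\zeta Pb,\qquad c_1=\zeta,\qquad c_j=C_j+O(1).\tag{16}$$
Choose $w=e_0$ and $B=H_{-1}$. By (16), $Be_0=P^{-1}He_1=\zeta H_0\xi$, which is (C2). Moreover $\beta=c_1/c_0$.

*Step 3: the slopes.* By (16), $p_0=X$. In general,
$$p_j=Xb_j+\langle e_j,H\,X(P^j\xi-\xi)\rangle,\qquad\|X(P^j\xi-\xi)\|_\infty\le1.$$
The last inner product is $O(C_{-1}+\sqrt m)=o(X/m)$. Since $b_j\ge1/m$ for $j\ne2$, it follows that
$$p_j=(1+o(1))Xb_j\qquad(j\ne2).$$
For $j=2$ we use $x^2=x^0-e_0-re_1$. As $N\ge3$, the entries of $S$ in positions $(2,0)$ and $(2,1)$ vanish. Therefore
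$$r^2p_2=Xb_2-\langle e_2,W(e_0+re_1)\rangle=C_2/\theta+O(1).$$
Thus $p_2/c_2=(1+o(1))/\theta$, whereas $p_j/c_j=\Omega(C_2/m)\to\infty$ for $j\neq2$. This proves (C3).

*Step 4: the stepsize and the active objective.* Put
$$t=\frac{c_{-1}c_1}{c_0X}\asymp\Lambda^{-N}.$$
This is a continuous function of $X$, and $c_{-1}c_1/c_0$ varies only by a factor $1+o(1)$ on $[\gamma^2X_0,X_0]$. Hence we can fix $X$ in this interval so that $t$ is a power of $\gamma$.

With this $t$, condition (C1) reads $p_j\ge Xc_{j-1}/c_{-1}$, and equality holds for $j=0$. The other inequalities are strict:

- For $j=1$, $\;c_0/c_{-1}=o(1)$ while $b_1=\frac12$.
- For $j=2$, $\;Xc_1/c_{-1}\le(\frac13+o(1))C_2$ while $p_2=(1+o(1))C_2/\theta$ and $\theta<2$.
- For $j\ge3$, $\;c_{j-1}/c_{-1}\le(1+o(1))C_{j-1}/C_{-1}+o(1/m)\le(\frac12+o(1))b_j$.

Lemma 6.1 now applies, and by strictness $w^k=e_k$ is the only weight vector. Its metrics $B_k=H_{k-1}$ are therefore exactly those of rule (1) with $w^{-1}=e_{-1}$. By (12), $T\asymp m\Lambda^{(3N-1)/2}$.

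*Step 5: the mismatch.* Since $\sum_{j<N}(z_j-z_{j+N})^2\le2\|z\|_E^2$, we have $H_i\asymp M_i$, where
$$\|z\|_{M_i}^2=\|z\|_E^2+\sum_{j=0}^{N-1}C_{j-i}(z_j-z_{j+N})^2.$$
Fix $i$ and $l$. The residue of $a_{j-i}-a_{j-l}$ modulo $N$ does not depend on $j$; call it $\ell\in\{0,\dots,N-1\}$. Each of these differences equals $\ell$ or $\ell-N$, so
$$\Lambda^{\ell-N}M_l\preceq M_i\preceq\Lambda^\ell M_l.$$
Hence $\kappa=O(\Lambda^N)$, and (6) holds with $\delta=\mathbf 1$ and $\rho\asymp\Lambda^{N-1}$. If $i\not\equiv l\pmod N$, both values of the difference occur. Testing on the vectors $e_j-e_{j+N}$ then gives $\kappa=\Omega(\Lambda^N)$. ∎

**Corollary 6.1.** *Let $p(m)$ be the infimum of the exponents $p$ such that rule (1) has $T=O(\kappa^p)$ on all quadratic problems with $m$ objectives, with a constant that may depend on $m$ and $p$. For $m\ge6$,*
$$\frac32-\frac1{m-3}\le p(m)\le\frac32-\frac1{2m}.$$

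*Proof.* The upper bound is Theorem 5.1. For the lower bound, take the largest odd $N$ with $2N\le m$, let $\Lambda\to\infty$ in Theorem 6.2, and repeat objectives. ∎

**Remark 6.2.** The objectives in our examples share a minimizer, but this is not essential. Add a variable $z$, replace each $F_i$ by $F_i(x)+\frac12z^2$, and append the objective $F_0(x)+\frac12(z-1)^2$. Extend the metrics by a diagonal entry $1$ and start at $z=0$. By Lemma 3.1 the new objective receives weight zero, and the iterates are unchanged. The order of $\kappa$ is also unchanged, while the Pareto set becomes the segment $\{0\}\times[0,1]$.

## 7 Conclusions

The table collects the worst-case number of iterations per digit.

| Setting | Cost $T$ | Proved in |
|---|---|---|
| Arbitrary metrics with common constants $\mu_i,L_i$; $m\ge3$ | $\Theta(\min\{m,\kappa\}\kappa^2)$ | Theorems 4.1, 6.1 |
| Fixed metric; $m\ge3$ | $\Theta(\kappa^2)$ | Theorems 4.2, 6.1 |
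| Trade-off metric; quadratics | $O(m\kappa^{3/2})$, attained for $m\asymp\log\kappa$ | Theorems 5.1, 6.2 |
| No delay; quadratics; $\sigma\le\frac12$ | one step in total | Proposition 3.1 |

Delayed scalings can square the condition number even when the objectives are perfectly balanced. The delayed trade-off metric offsets part of this loss, which gives a worst-case justification for the metric selection of [6]. Three questions remain.

- The exact value of $p(m)$ is not determined, and our lower bounds do not cover two objectives.
- The lower bounds concern particular starting points. We do not know whether such slow convergence persists on an open set of them.
- The BFGS version of the trade-off metric is covered only by Theorem 4.1, and only while its relative condition numbers stay bounded. It is open whether it shares the exponent $3/2$.

## References

1. M. A. T. Ansary, G. Panda. A modified quasi-Newton method for vector optimization problem. *Optimization* 64 (2015).
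2. J. Barzilai, J. M. Borwein. Two-point step size gradient methods. *IMA J. Numer. Anal.* 8 (1988).
3. J. Chen, G. Li, X. Yang. Variable metric method for unconstrained multiobjective optimization problems. arXiv:2207.07286.
4. J. Chen, L. Tang, X. Yang. A Barzilai-Borwein descent method for multiobjective optimization problems. arXiv:2204.08616.
5. J. Chen, L. Tang, X. Yang. Barzilai-Borwein proximal gradient methods for multiobjective composite optimization problems with improved linear convergence. arXiv:2306.09797.
6. J. Chen, L. Tang, X. Yang. Barzilai-Borwein descent methods for multiobjective optimization problems with variable trade-off metrics. arXiv:2309.06929.
7. J. Chen, L. Tang, X. Yang. Scaled proximal gradient methods for multiobjective optimization: improved linear convergence and Nesterov's acceleration. arXiv:2411.07253.
8. J. Chen, X. Yang. Second-order methods for multiobjective composite optimization: preconditioning strategies, subspace variants and inexact solutions. arXiv:2606.26792.
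9. J. Fliege, L. M. Graña Drummond, B. F. Svaiter. Newton's method for multiobjective optimization. *SIAM J. Optim.* 20 (2009).
10. J. Fliege, B. F. Svaiter. Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.* 51 (2000).
11. J. Fliege, A. I. F. Vaz, L. N. Vicente. Complexity of gradient descent for multiobjective optimization. *Optim. Methods Softw.* 34 (2019).
12. L. R. Lucambio Pérez, L. F. Prudente. On the Fletcher-Reeves and Dai-Yuan conjugate gradient methods for vector optimization. arXiv:2611.37617.
13. J. F. Nash. The bargaining problem. *Econometrica* 18 (1950).
14. A. Navon et al. Multi-task learning as a bargaining game. *Proc. ICML* (2022).
15. M. J. D. Powell. Nonconvex minimization calculations and the conjugate gradient method. *Lecture Notes in Math.* 1066 (1984).
16. R. B. Schnabel. Quasi-Newton methods using multiple secant equations. Technical report, University of Colorado (1983).
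17. H. Tanabe, E. H. Fukuda, N. Yamashita. New merit functions for multiobjective optimization and their properties. *Optimization* 73 (2024).
18. S. Yang, Y.-X. Yuan. The sharp worst-case asymptotic rate of the Barzilai-Borwein method in $\mathbb R^d$ and Hilbert spaces. arXiv:2608.07839.
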